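# Newton's Method for Perturbed Second-order Cone Programs: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia's perturbation theorem concerns several reformulations of a second-order cone program as equations. It asserts that semismooth Newton iterates, started at an old solution where all generalized Jacobians are nonsingular, converge Q-quadratically to a solution of every slightly perturbed problem. We show that this is false as stated. For the min reformulation, an example with three degenerate blocks has arbitrarily small perturbations for which the iterates do not converge, whichever Jacobians are chosen.

We give a short proof of a corrected theorem. Under the original hypotheses, the perturbed system is solvable, and a Newton iteration that leaves the complementarity functions unlinearized converges Q-quadratically. The original iteration does so for the three piecewise smooth reformulations if at most two complementarity pairs are degenerate. It does so for the others if their complementarity functions have Lipschitz derivatives near the old solution.

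**Key words.** Second-order cone, semismooth Newton method, warm start, degeneracy, cycling

## 1 Introduction and Notations

### 1.1 Motivation

The purpose of this paper is to determine when an old solution of a second-order cone program (SOCP) is a safe starting point for Newton's method on a nearby problem. The main result of Xia's report [12, Theorem 5] claims that nonsingularity of Clarke's generalized Jacobian suffices, without strict complementarity. We do not prove that statement at full strength, because it is false. (We have seen only the abstract of the journal version [13]; all our statements concern the report.)

The semismooth Newton method converges quadratically near a fixed regular solution [8]. A warm start needs more: the region of convergence must not collapse as the data vary. In [12] this comes from Lemma 2, which bounds a first-order remainder by $\rho\|\Delta\mathbf w\|^2$, with $\rho$ independent of the base point. No such bound holds across a kink. For $\max(w,0)$, with $w=-\tau$ and $\Delta w=2\tau$, the remainder is $\tau$.

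The closest earlier work is that of Ben Gharbia and Gilbert [1]. For linear complementarity problems with a P-matrix, they show that the Newton-min method converges in orders one and two and may cycle from order three on. Curtis, Han and Robinson [4] give a cycle with a positive definite matrix. We carry this threshold over to the nonlinear warm-start problem, where the starting point is prescribed and the perturbation is arbitrarily small. Roubal [10] has recently given semilocal convergence tests for a different, semismooth\* Newton method.

Several ingredients below are known. Linearizing only the smooth parts of a system is due to Josephy [5] and Robinson [9]. Lemma 2 is the argument behind Clarke's inverse function theorem [3, §7.1]. Comparing pieces by signs is familiar from P-matrix theory [11], and the final step of our convergence proof follows Kojima and Shindo [6]. The orthogonality argument in §3.3 is of the kind used for projection-based systems in [2, 7].

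The paper has six parts. The systems are recalled in §2. In §3 we put them in a common form and reprove the nonsingularity theorems of [12]. The corrected theorem is proved in §4, and the counterexample is in §5. In §6 we summarize what has and has not been shown.

### 1.2 Notations

Semicolons stack column vectors, and $\mathbf x=(x_0;\bar{\mathbf x})$. Unmarked norms are Euclidean or spectral. We put $R=\operatorname{Diag}(1,-1,\dots,-1)$, $[a]_+=\max(a,0)$ and $[a]_-=\min(a,0)$. The absolute value of a vector is taken entrywise.

The cone $\mathcal Q$ is a product of $n$ cones $\{\mathbf x_i:(x_i)_0\ge\|\bar{\mathbf x}_i\|\}$. The program is

$$\min\ \mathbf c^T\mathbf x\quad\text{s.t.}\quad A\mathbf x=\mathbf b,\quad \mathbf x\in\mathcal Q,\qquad A=[A_1\ \dots\ A_n].\tag{1}$$

For a locally Lipschitz map $G$, the set $\partial_BG(\mathbf w)$ consists of the limits of Jacobians taken at points of differentiability tending to $\mathbf w$. Its convex hull is $\partial G(\mathbf w)$. A convergent sequence with errors $e_k$ converges *Q-quadratically* if $e_{k+1}\le Ce_k^2$ for some $C$ and all large $k$.

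## 2 The System

Each system $G(\mathbf w)=\mathbf 0$ of [12] contains the equations

$$\mathbf s-A^T\mathbf y-\mathbf c=\mathbf 0,\qquad A\mathbf x-\mathbf b=\mathbf 0,\tag{2}$$

where $\mathbf x$ and $\mathbf s$ are expressed through other unknowns, block by block. Write $t_i=\mathbf z_i^TR\mathbf z_i$.

The *min system* [12, (15)] uses

$$\mathbf x_i=\lambda_i\mathbf z_i,\quad \mathbf s_i=\omega_iR\mathbf z_i,\qquad (z_i)_0-1=0,\quad \min(\lambda_i,\omega_i,t_i)=0.\tag{3}$$

The *plus system* [12, (20)] uses

$$\mathbf x_i=[\lambda_i]_+\mathbf z_i,\quad \mathbf s_i=[\omega_i]_+R\mathbf z_i,\qquad (z_i)_0-1=0,\quad [\lambda_i]_-+[\omega_i]_-+t_i=0.\tag{4}$$

The *Jordan system* [12, (23)] uses

$$\begin{gathered}\mathbf x_i=\lambda_{i1}(1;\bar{\mathbf u}_i)+\lambda_{i2}(1;-\bar{\mathbf u}_i),\qquad \mathbf s_i=\omega_{i1}(1;\bar{\mathbf u}_i)+\omega_{i2}(1;-\bar{\mathbf u}_i),\\ \min(\lambda_{ij},\omega_{ij})=0\quad(j=1,2),\qquad \bar{\mathbf u}_i^T\bar{\mathbf u}_i-1=0.\end{gathered}\tag{5}$$

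A zero of any of these three systems gives $\mathbf x,\mathbf s\in\mathcal Q$ with $\mathbf x^T\mathbf s=0$. Hence it solves (1), by weak duality.

The *general systems* [12, §3.4] replace the minimum in (3) by $M(\lambda_i,|\omega_i|t_i)$ or $M[\lambda_i,M(\omega_i,t_i)]$, where $M$ is a locally Lipschitz complementarity function. We also allow absolute values on $\lambda_i$ or $\omega_i$ in the formulas for $\mathbf x_i$ and $\mathbf s_i$.

The iteration studied in [12] is

$$\mathbf w^{k+1}=\mathbf w^k-(V^k)^{-1}G(\mathbf w^k),\qquad V^k\in\partial_BG(\mathbf w^k).\tag{6}$$

We call a zero $\mathbf w$ of $G$ *regular* if every element of $\partial G(\mathbf w)$ is nonsingular.

## 3 Reformulations

### 3.1 Preliminary

We use two facts about a locally Lipschitz map $\Phi$ [3, Propositions 2.6.2 and 2.6.5].

- The set $\partial\Phi(\boldsymbol\xi)$ is nonempty, compact and convex. Any neighborhood of it contains $\partial\Phi(\boldsymbol\xi')$ for all $\boldsymbol\xi'$ close enough to $\boldsymbol\xi$.
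- $\Phi(\boldsymbol\xi)-\Phi(\boldsymbol\xi')=D(\boldsymbol\xi-\boldsymbol\xi')$ for some $D$ in the convex hull of the generalized Jacobians along the segment $[\boldsymbol\xi,\boldsymbol\xi']$.

### 3.2 A Common Form

Let $\mathbf w^{\rm old}$ be a regular zero of the unperturbed system $G^{\rm old}$. Near $\mathbf w^{\rm old}$, every system of §2 can be written as

$$G(\mathbf w)=F\big(\mathbf w,\Phi(g(\mathbf w))\big).\tag{7}$$

Here $F$ has a locally Lipschitz derivative, $\Phi$ is locally Lipschitz, $g$ is polynomial, and $g'(\mathbf w^{\rm old})$ is onto. Indeed, let $g$ list the $\lambda$'s, the $\omega$'s and, where present, the $t_i$. Let $\Phi$ collect the nonsmooth functions. Surjectivity holds because $\partial t_i/\partial(z_i)_0=2$ at a zero.

The data enter only $F$. The vectors $\mathbf b,\mathbf c$ are additive constants, and $A$ multiplies polynomials in the arguments of $F$.

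We say that the system has *$d$ kinks* at $\mathbf w^{\rm old}$ when (7) takes the special form

$$G(\mathbf w)=F\big(\mathbf w,|g(\mathbf w)|\big),\qquad g(\mathbf w^{\rm old})=\mathbf 0\in\mathbb R^d.\tag{8}$$

The identities $\min(a,b)=\frac12(a+b-|a-b|)$ and $[a]_\pm=\frac12(a\pm|a|)$ give this form for (3), (4) and (5), with one kink for each degenerate pair.

- For (3), $d$ counts the blocks in which two of $\lambda_i,\omega_i,t_i$ vanish. All three cannot vanish: a limiting Jacobian that selects $\lambda_i$ would then have zero columns at $\bar{\mathbf z}_i$.
- For (4), $d$ counts the vanishing $\lambda_i$ and $\omega_i$.
- For (5), $d$ counts the pairs with $\lambda_{ij}=\omega_{ij}=0$.

A general system has the form (8) with $d=0$ if each occurrence of $M$ and $|\cdot|$ has a Lipschitz derivative near the argument it receives at $\mathbf w^{\rm old}$. An example is the nested Fischer–Burmeister system under strict complementarity.

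### 3.3 Nonsingularity

For a point $\mathbf v$ of a single cone, define the subspace $L(\mathbf v)$ as follows. It is $\{\mathbf 0\}$ if $\mathbf v$ is interior, $\mathbb R\,R\mathbf v$ if $\mathbf v$ is a nonzero boundary point, and the whole space if $\mathbf v=\mathbf 0$. Primal and dual nondegeneracy, expressed by rank conditions in [12, (17), (18)], say:

- **(P)** If $A_i^T\boldsymbol\eta\in L(\mathbf x_i)$ for all $i$, then $\boldsymbol\eta=\mathbf 0$.
- **(D)** If $A\boldsymbol\xi=\mathbf 0$ and $\boldsymbol\xi_i\in L(\mathbf s_i)$ for all $i$, then $\boldsymbol\xi=\mathbf 0$.

The next theorem contains the nonsingularity assertions of [12, Theorems 2–4].

**Theorem 1** *Let a zero of (3), (4) or (5) satisfy (P) and (D). For (3) and (4), assume $\max(\lambda_i,\omega_i)>0$ for all $i$. For (5), assume $(\lambda_{i1}-\lambda_{i2},\ \omega_{i1}-\omega_{i2})\ne(0,0)$ for all $i$. Then the zero is regular.*

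**Proof:** Take a null vector of a generalized Jacobian. Denote its components, and the first-order changes they induce, by dots. By (2), $\dot{\mathbf s}=A^T\dot{\mathbf y}$ and $A\dot{\mathbf x}=\mathbf 0$, so $\sum_i\dot{\mathbf x}_i^T\dot{\mathbf s}_i=0$. We drop the block index.

*Min system.* One or two of $\lambda,\omega,t$ vanish, and a convex combination of the corresponding dotted quantities is zero. Hence:

$(*)$ If exactly one vanishes, its dot is zero. If two vanish, the product of their dots is nonpositive.

Since $\dot z_0=0$,

$$\dot{\mathbf x}^T\dot{\mathbf s}=t\,\dot\lambda\dot\omega+\tfrac12\omega\,\dot\lambda\dot t+\tfrac12\lambda\,\dot\omega\dot t-\lambda\omega\|\dot{\mathbf z}\|^2 .$$

By $(*)$ every term is nonpositive. The sum over all blocks is zero, so every term is zero.

If $\omega>0$, it follows that $\lambda\dot{\mathbf z}=\mathbf 0$, so $\dot{\mathbf x}=\dot\lambda\mathbf z$ is a multiple of $R\mathbf s$. If also $t>0$, then $\dot\lambda=0$ by $(*)$. Thus $\dot{\mathbf x}\in L(\mathbf s)$ in every block, and symmetrically $\dot{\mathbf s}\in L(\mathbf x)$.

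Now (D) and (P) give $\dot{\mathbf x}=\mathbf 0$, $\dot{\mathbf y}=\mathbf 0$ and $\dot{\mathbf s}=\mathbf 0$. The zeroth entries give $\dot\lambda=\dot\omega=0$. Then $\lambda\dot{\mathbf z}=\omega\dot{\mathbf z}=\mathbf 0$, so $\dot{\mathbf z}=\mathbf 0$.

*Plus system.* Suppose $\lambda>0$; the case $\omega>0$ is symmetric. The change in $[\omega]_+$ is $\theta\dot\omega$, and $\dot t=-(1-\theta)\dot\omega$, where $\theta\in[0,1]$. Here $\theta=1$ if $\omega>0$ and $\theta=0$ if $\omega<0$, while $t>0$ exactly when $\omega<0$. So $([\lambda]_+,[\omega]_+,t)$ satisfies $(*)$, and the preceding argument applies to this triple. At the end, $\dot\omega=\theta\dot\omega-\dot t=0$.

*Jordan system.* The vectors $(1;\bar{\mathbf u})$, $(1;-\bar{\mathbf u})$ and $(0;\dot{\bar{\mathbf u}})$ are orthogonal, and $\lambda_j\omega_j=0$. Therefore

$$\dot{\mathbf x}^T\dot{\mathbf s}=2\dot\lambda_1\dot\omega_1+2\dot\lambda_2\dot\omega_2-(\lambda_1\omega_2+\lambda_2\omega_1)\|\dot{\bar{\mathbf u}}\|^2.$$

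Again every term is nonpositive, hence zero. If $\omega_2>0$, then $\lambda_2=\dot\lambda_2=0$ and $\lambda_1\dot{\bar{\mathbf u}}=\mathbf 0$, so $\dot{\mathbf x}=\dot\lambda_1(1;\bar{\mathbf u})$. This is a multiple of $R\mathbf s$ if $\omega_1=0$, and is zero if $\omega_1>0$.

By symmetry, $\dot{\mathbf x}\in L(\mathbf s)$ and $\dot{\mathbf s}\in L(\mathbf x)$ in every block. So $\dot{\mathbf x},\dot{\mathbf y},\dot{\mathbf s}$ vanish. Orthogonality gives $\dot\lambda_j=\dot\omega_j=0$ and $(\lambda_1-\lambda_2)\dot{\bar{\mathbf u}}=(\omega_1-\omega_2)\dot{\bar{\mathbf u}}=\mathbf 0$, whence $\dot{\bar{\mathbf u}}=\mathbf 0$. ∎

Under the blockwise assumptions of Theorem 1, $d$ is the number of blocks in which strict complementarity fails.

## 4 Perturbation

Let $G$ be the system with data $(A+\Delta A,\mathbf b+\Delta\mathbf b,\mathbf c+\Delta\mathbf c)$. Fix a representation (7). Linearizing $F$ and $g$ at $\mathbf w$, but not $\Phi$, gives the model

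$$G_{\mathbf w}(\mathbf v)=G(\mathbf w)+F_1(\mathbf v-\mathbf w)+F_2\Big[\Phi\big(g(\mathbf w)+g'(\mathbf w)(\mathbf v-\mathbf w)\big)-\Phi(g(\mathbf w))\Big].$$

Here $F_1,F_2$ are the partial derivatives of $F$ at $(\mathbf w,\Phi(g(\mathbf w)))$. The corrected theorem is as follows.

**Theorem 2** *Let $G^{\rm old}$ be any system of §2, and let $\mathbf w^0=\mathbf w^{\rm old}$ be a regular zero. There are $\nu,\upsilon>0$ and a closed ball $B$ centered at $\mathbf w^0$ such that, whenever*

$$\|\Delta A\|\le\nu,\qquad \big\|(\Delta\mathbf c+\Delta A^T\mathbf y^{\rm old};\ \Delta\mathbf b-\Delta A\mathbf x^{\rm old})\big\|_\infty<\upsilon,\tag{9}$$

*the following hold.*

*(i) $G$ has exactly one zero $\mathbf w^{\rm new}$ in $B$.*

*(ii) The iteration*

$$G_{\mathbf w^k}(\mathbf w^{k+1})=\mathbf 0,\qquad \mathbf w^{k+1}\in B,\tag{10}$$

*defines a unique sequence, which converges Q-quadratically to $\mathbf w^{\rm new}$.*

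*(iii) If the representation is (8) with $d\le2$, then the iterates (6) are well defined and converge Q-quadratically to $\mathbf w^{\rm new}$, for every choice of the $V^k$.*

The hypotheses of (i) and (ii) are exactly those of [12, Theorem 5]. The proof rests on two lemmas.

In the form (8), each $S\subseteq\{1,\dots,d\}$ defines a smooth *piece* $G_S(\mathbf w)=F(\mathbf w,D_Sg(\mathbf w))$. The diagonal matrix $D_S$ has entries $-1$ on $S$ and $+1$ elsewhere. We say that $S$ *fits* $\mathbf w$ if $D_Sg(\mathbf w)=|g(\mathbf w)|$. In that case $G_S(\mathbf w)=G(\mathbf w)$.

**Lemma 1** *There are a compact convex set $\mathcal V$ of nonsingular matrices, a closed ball $B$ centered at $\mathbf w^0$, and $\nu,\gamma>0$ with the following properties, for $\|\Delta A\|\le\nu$ and all $\mathbf v,\mathbf v',\mathbf w\in B$.*

*(a) $G(\mathbf v)-G(\mathbf v')$ and $G_{\mathbf w}(\mathbf v)-G_{\mathbf w}(\mathbf v')$ lie in $\mathcal V(\mathbf v-\mathbf v')$.*

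*(b) $\|G(\mathbf v)-G_{\mathbf w}(\mathbf v)\|\le\gamma\|\mathbf v-\mathbf w\|^2$.*

*In the form (8), we also have:*

*(c) $G_S(\mathbf v)-G_T(\mathbf v')\in\mathcal V(\mathbf v-\mathbf v')$, provided $g_i(\mathbf v)g_i(\mathbf v')\le0$ for each $i$ lying in exactly one of $S,T$.*

*(d) Each element of $\partial_BG(\mathbf w)$ equals $G_S'(\mathbf w)$ for some $S$ that fits $\mathbf w$, and lies in $\mathcal V$.*

**Proof:** Evaluate $F_1,F_2,g'$ at $\mathbf w^0$ with the old data, and put

$$\mathcal K=\{F_1+F_2Dg' : D\in\partial\Phi(g(\mathbf w^0))\}.$$

Since $g'(\mathbf w^0)$ is onto, any sequence of differentiability points of $\Phi$ tending to $g(\mathbf w^0)$ is eventually the image under $g$ of a sequence tending to $\mathbf w^0$. Applying the chain rule along it and taking convex hulls gives $\mathcal K\subseteq\partial G^{\rm old}(\mathbf w^0)$. So $\mathcal K$ is a compact convex set of nonsingular matrices. The same is true of its closed $\delta$-neighborhood $\mathcal V$ for small $\delta>0$.

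(a) Apply the integral mean value formula to $F$ and $g$, and §3.1 to $\Phi$. Each of the two differences becomes

$$(\tilde F_1+\tilde F_2D\tilde g)(\mathbf v-\mathbf v').\tag{11}$$

Here $\tilde F_1,\tilde F_2,\tilde g$ are values or averages of derivatives. As $B$ and $\nu$ shrink, they tend uniformly to $F_1,F_2,g'$, and the distance from $D$ to $\partial\Phi(g(\mathbf w^0))$ tends uniformly to zero. None of them depends on $\Delta\mathbf b$ or $\Delta\mathbf c$. So the matrix in (11) lies in $\mathcal V$ once $B$ and $\nu$ are small.

(b) This follows from Taylor's formula for $F$ and $g$, because $\Phi$ is Lipschitz.

(c) Now $\partial\Phi(\mathbf 0)$ consists of all diagonal matrices with entries in $[-1,1]$. Since $|a+b|\le|a-b|$ when $ab\le0$, the hypothesis gives

$$D_Sg(\mathbf v)-D_Tg(\mathbf v')=D\,\big(g(\mathbf v)-g(\mathbf v')\big)$$

for one such $D$. This again leads to (11).

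(d) Take $B$ so small that $g'$ is onto near $B$. Suppose $G$ is differentiable at $\mathbf v$, and let $S=\{i:g_i(\mathbf v)<0\}$. Then $G=G_S$ on a short segment from $\mathbf v$ in each direction $\mathbf h$ with $g'(\mathbf v)\mathbf h>\mathbf 0$. These directions form a nonempty open set, so $G'(\mathbf v)=G_S'(\mathbf v)$. Now let $\mathbf v\to\mathbf w$ along a subsequence with constant $S$. Finally, $G_S'(\mathbf w)$ has the form of the matrix in (11), with $D=D_S$. ∎

Let $r$ be the radius of $B$. Let $\beta\ge1$ bound $\|V\|$ and $\|V^{-1}\|$ on $\mathcal V$.

**Lemma 2** *Suppose $\Psi(\mathbf v)-\Psi(\mathbf v')\in\mathcal V(\mathbf v-\mathbf v')$ on $B$, and $\|\Psi(\mathbf w^0)\|<r/(2\beta)$. Then $\Psi$ has a unique zero $\mathbf v^*$ in $B$, and $\|\mathbf v-\mathbf v^*\|\le\beta\|\Psi(\mathbf v)\|$ on $B$.*

**Proof:** The map $\Psi$ is Lipschitz, so $\|\Psi\|$ attains its minimum on $B$ at some $\mathbf v^*$. Put $\mathbf a=\Psi(\mathbf v^*)$. The point $\mathbf v^*$ is interior, since $\|\mathbf v^*-\mathbf w^0\|\le\beta\|\mathbf a-\Psi(\mathbf w^0)\|<r$.

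If $\mathbf a\ne\mathbf 0$, the compact convex set $\{V^T\mathbf a:V\in\mathcal V\}$ misses the origin. So some $\mathbf h$ satisfies $\mathbf a^TV\mathbf h\le-1$ for all $V\in\mathcal V$. For small $\tau>0$,

$$\|\Psi(\mathbf v^*+\tau\mathbf h)\|^2\le\|\mathbf a\|^2-2\tau+\tau^2\beta^2\|\mathbf h\|^2<\|\mathbf a\|^2,$$

a contradiction. Thus $\Psi(\mathbf v^*)=\mathbf 0$. The estimate and uniqueness follow from $\Psi(\mathbf v)\in\mathcal V(\mathbf v-\mathbf v^*)$. ∎

**Proof of Theorem 2:** Up to signs and zero entries, $G(\mathbf w^0)$ is the vector in (9). So for small $\upsilon$, Lemma 2 applies to $G$ and proves **(i)**. Write $e_k=\|\mathbf w^k-\mathbf w^{\rm new}\|$. Then $e_0\le\beta\|G(\mathbf w^0)\|=O(\upsilon)$. Constants in $O(\cdot)$ are independent of $k$, of the perturbation, and of the choices of $V^k$.

**(ii)** Suppose $e_k\le e_0$. For small $\upsilon$ we have $\mathbf w^k\in B$, and Lemma 1(b) gives

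$$\|G_{\mathbf w^k}(\mathbf w^0)\|\le\|G(\mathbf w^0)\|+4\gamma e_0^2<r/(2\beta).$$

By Lemma 2, $\mathbf w^{k+1}$ exists and is unique, and

$$e_{k+1}\le\beta\|G_{\mathbf w^k}(\mathbf w^{\rm new})\|\le\beta\gamma e_k^2\le e_k/2 .$$

Induction completes this part.

**(iii)** Changing the signs of some $g_i$ only relabels the pieces, so we may assume $g(\mathbf w^{\rm new})\ge\mathbf 0$. Then $G_\emptyset(\mathbf w^{\rm new})=\mathbf 0$.

While $\mathbf w^l\in B$, Lemma 1(d) gives $V^l=G_{S_l}'(\mathbf w^l)\in\mathcal V$ for a set $S_l$ that fits $\mathbf w^l$. Hence

$$\|\mathbf w^{l+1}-\mathbf w^l\|\le\beta\|G(\mathbf w^l)\|\le\beta^2e_l,\qquad e_{l+1}\le(1+\beta^2)e_l.\tag{12}$$

Suppose $e_k\le e_0$. For small $\upsilon$, (12) keeps $\mathbf w^k,\dots,\mathbf w^{k+3}$ in $B$. Each of these three steps is an ordinary Newton step for $G_{S_l}$, so $\|G_{S_l}(\mathbf w^{l+1})\|=O(e_l^2)$. Lemma 1(c), with $T=\emptyset$, therefore yields

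$$e_{l+1}=O(e_l^2)\quad\text{if } g_i(\mathbf w^{l+1})\,g_i(\mathbf w^{\rm new})\le0\text{ for all }i\in S_l.\tag{13}$$

We claim that one of $e_{k+1},e_{k+2},e_{k+3}$ is $O(e_k^2)$. If $S_l\subseteq S_{l+1}$ for some $l\in\{k,k+1,k+2\}$, this follows from (13) and (12). Otherwise

$$S_k\not\subseteq S_{k+1}\not\subseteq S_{k+2}\not\subseteq S_{k+3}.$$

The two middle sets are then distinct, and neither is empty or full. As $d\le2$, we must have $d=2$, and they are $\{1\}$ and $\{2\}$ in some order. Thus $g_i(\mathbf w^{k+1})g_i(\mathbf w^{k+2})\le0$ for both $i$, and Lemma 1(c) gives

$$\|\mathbf w^{k+1}-\mathbf w^{k+2}\|\le\beta\|G_{S_k}(\mathbf w^{k+1})-G_{S_{k+1}}(\mathbf w^{k+2})\|=O(e_k^2).$$

Consequently $e_{k+1}\le\beta\|G(\mathbf w^{k+1})\|\le\beta^2\|\mathbf w^{k+2}-\mathbf w^{k+1}\|=O(e_k^2)$, which proves the claim.

For small $\upsilon$, the error is therefore at least halved within three steps, and the argument restarts from that iterate. With (12), this shows $\mathbf w^k\to\mathbf w^{\rm new}$. For large $l$, the set $S_l$ contains no index with $g_i(\mathbf w^{\rm new})>0$. So (13) applies at every sufficiently late step, and the convergence is Q-quadratic. ∎

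## 5 Example

We now show that part (iii) fails for $d=3$.

**Theorem 3** *There is a program (1) whose min system has a zero $\mathbf w^{\rm old}$ with three kinks that satisfies the hypotheses of Theorem 1, and hence is regular, with the following property. For every sufficiently small $\varepsilon>0$ there is a perturbation with $\Delta A=0$ and $\|(\Delta\mathbf c;\Delta\mathbf b)\|_\infty=\varepsilon$ such that the iterates (6) from $\mathbf w^{\rm old}$ are well defined, are independent of the choice of the $V^k$, and do not converge.*

**Proof:** *The program.* Take the following basis of $\mathbb R^5$:

$$\begin{gathered}\mathbf a_1=(1,1,1,1,0)^T,\quad \mathbf a_2=(2,2,1,0,0)^T,\quad \mathbf a_3=(-1,-1,-1,-2,0)^T,\\ \mathbf a_4=(1,-1,-1,-1,0)^T,\quad \mathbf a_5=(0,0,0,0,1)^T.\end{gathered}$$

For $i,j\le3$, the inner products $H_{ij}=\mathbf a_i^T\mathbf a_j$ and $q_i=\mathbf a_i^T\mathbf a_4$ are

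$$H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad \mathbf q=\begin{pmatrix}-2\\-1\\3\end{pmatrix}.$$

These numbers are recalled, up to a sign convention, from the cycling example in [4]. What we need of them is verified below.

Put $\mathbf p_i=\mathbf a_i/\|\mathbf a_i\|$ for $i\le4$. Use four cones in $\mathbb R^6$, with

$$A_i=[\mathbf 0\ \ I],\qquad \mathbf c_i=(1;-\mathbf p_i),\qquad \mathbf b=\mathbf p_4 .$$

The min system has the zero $\mathbf w^{\rm old}$ given by

$$\mathbf y=\mathbf 0,\qquad \omega_i=1,\qquad \mathbf z_i=(1;\mathbf p_i),\qquad \boldsymbol\lambda=(0,0,0,1)^T.$$

All $t_i$ vanish, so blocks 1, 2 and 3 each have a kink. Condition (P) holds because $A_4^T\boldsymbol\eta=(0;\boldsymbol\eta)$ is a multiple of $(1;-\mathbf p_4)$ only if $\boldsymbol\eta=\mathbf 0$. Condition (D) holds because the $\mathbf p_i$ are independent.

Perturb $\mathbf b$ and $\mathbf c$ by replacing each $\mathbf p_i$ with $\tilde{\mathbf p}_i$, where

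$$\tilde{\mathbf p}_i=\mathbf p_i+\varepsilon^2\mathbf a_5\quad(i\le3),\qquad \tilde{\mathbf p}_4=\mathbf p_4+\varepsilon\mathbf a_5 .$$

*The first step.* Consider the increment $\Delta\bar{\mathbf z}_i=\tilde{\mathbf p}_i-\mathbf p_i$, with all other components zero. It satisfies the linearizations of (2) and of $(z_i)_0=1$. Because $\mathbf a_5\perp\mathbf p_i$, it changes none of $\lambda_i,\omega_i,t_i$ to first order. So it solves the Newton equation for every $V^0$. Each $V^0$ is nonsingular, since $\Delta A=0$.

Hence $\mathbf w^1$ is the same for all $V^0$. It has the old $\mathbf y$ and $\boldsymbol\lambda$, and it satisfies

$$\omega_i=1,\qquad \mathbf z_i=(1;\tilde{\mathbf p}_i-\mathbf y).\tag{14}$$

*Reduction.* At a point satisfying (14), the linearizations of $(z_i)_0=1$ and of the first equation in (2) say exactly that $\Delta(z_i)_0=0$, $\Delta\omega_i=0$ and $\Delta\bar{\mathbf z}_i=-\Delta\mathbf y$. So (14) persists, and later steps are Newton steps for the remaining equations in $(\mathbf y,\boldsymbol\lambda)$.

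Newton steps are invariant under affine changes of variables and under scaling of the equations. Substitute

$$\mathbf y=\varepsilon^2\mathbf Y,\qquad \boldsymbol\lambda=(0,0,0,1)^T+\varepsilon^2\boldsymbol\mu,$$

and divide the equations by $\varepsilon^2$. For $(\mathbf Y,\boldsymbol\mu)$ in a fixed bounded set and small $\varepsilon$, they become

$$\sum_{i=1}^4\mu_i(\tilde{\mathbf p}_i-\varepsilon^2\mathbf Y)-\mathbf Y=\mathbf 0,\qquad \tau_4=0,\qquad \min(\mu_i,\tau_i)=0\quad(i\le3).$$

Here $\tau_i=t_i/\varepsilon^2$, that is,

$$\tau_4=-1+2\tilde{\mathbf p}_4^T\mathbf Y-\varepsilon^2\|\mathbf Y\|^2,\qquad \tau_i=-\varepsilon^2+2\tilde{\mathbf p}_i^T\mathbf Y-\varepsilon^2\|\mathbf Y\|^2\quad(i\le3).$$

For $S\subseteq\{1,2,3\}$, let piece $S$ select $\tau_i$ for $i\in S$ and $\mu_i$ for the other $i\le3$. The iterate $\mathbf w^1$ corresponds to $(\mathbf Y,\boldsymbol\mu)=\mathbf 0$. There $\tau_i<\mu_i$ for all $i\le3$, so the next step must use piece $\{1,2,3\}$.

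*The cycle.* Each piece is polynomial in $(\mathbf Y,\boldsymbol\mu,\varepsilon)$. At $\varepsilon=0$, piece $S$ is the linear system

$$\mathbf Y=\sum_{i=1}^4\mu_i\mathbf p_i,\qquad 2\mathbf p_4^T\mathbf Y=1,\qquad \mathbf p_i^T\mathbf Y=0\ \ (i\in S),\qquad \mu_i=0\ \ (i\le3,\ i\notin S).$$

It is nonsingular because the $\mathbf p_i$ are independent. Call its solution $\boldsymbol\zeta_S$. There $\mu_4=2\|\mathbf Y\|^2>0$, so $\mathbf Y$ is a positive multiple of $\mathbf a_4+\sum_{i\le3}\alpha_i\mathbf a_i$, where

$$(\mathbf q+H\boldsymbol\alpha)_i=0\ \ (i\in S),\qquad \alpha_i=0\ \ (i\notin S).$$

For $i\le3$, $\mu_i$ has the sign of $\alpha_i$, and $\tau_i$ has the sign of $(\mathbf q+H\boldsymbol\alpha)_i$. Direct substitution verifies the following table, in which $S^+=\{i\le3:\tau_i<\mu_i\}$.

| $S$ | $\boldsymbol\alpha$ | $\mathbf q+H\boldsymbol\alpha$ | $S^+$ |
|---|---|---|---|
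| $\{1,2,3\}$ | $(3,-1,1)$ | $(0,0,0)$ | $\{1,3\}$ |
| $\{1,3\}$ | $(-1/3,\,0,\,-2/3)$ | $(0,\,2/3,\,0)$ | $\emptyset$ |
| $\emptyset$ | $(0,0,0)$ | $(-2,-1,3)$ | $\{1,2\}$ |
| $\{1,2\}$ | $(13/11,\,-6/11,\,0)$ | $(0,\,0,\,-2/11)$ | $\{1,3\}$ |

The four points $\boldsymbol\zeta_S$ are distinct, and $\tau_i\ne\mu_i$ at each of them for all $i\le3$. So they have disjoint closed balls $U_S$, independent of $\varepsilon$, such that for small $\varepsilon$ the system coincides with piece $S^+$ near every point of $U_S$.

At $\varepsilon=0$, the Newton map of piece $S$ is the constant $\boldsymbol\zeta_S$. By continuity and compactness, for small $\varepsilon$ this map is defined on the origin and on all four balls, and sends them into $U_S$. In scaled variables, $\mathbf w^2,\mathbf w^3,\dots$ therefore lie in

$$U_{\{1,2,3\}},\quad U_{\{1,3\}},\ U_\emptyset,\ U_{\{1,2\}},\quad U_{\{1,3\}},\ U_\emptyset,\ U_{\{1,2\}},\quad\dots$$

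The map $G$ is smooth near each $\mathbf w^k$ with $k\ge1$, so no choice of Jacobian arises. The balls are closed and disjoint, so the sequence does not converge. ∎

## 6 Properties

Theorem 3 refutes [12, Theorem 5] whether that statement is read for every choice of Jacobians or only for some choice. The example also satisfies the nondegeneracy conditions and assumption (13) of [12], so adding those hypotheses does not help.

Theorem 2 keeps the solvability assertion in full and offers two repairs of the convergence assertion. One may keep the hypotheses and use (10). In the form (8), each step then solves linear equations coupled with $d$ complementarity pairs, and for $d=0$ it is the step (6). Alternatively, one may keep (6) and require the form (8) with $d\le2$. For the min system, this bound on $d$ cannot be raised.

We have not shown that the bound is sharp for the plus and Jordan systems. Nor do we decide the behavior of (6) for general systems at points where their complementarity functions lack a Lipschitz derivative. Parts (i) and (ii) of Theorem 2 do cover those cases.

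The proof of Theorem 2 treats perturbations of $A$, $\mathbf b$ and $\mathbf c$ together, and needs no separate estimates for individual complementarity functions. From nonsmooth analysis it imports only the two facts in §3.1. In Theorem 1, two inner-product identities replace the fifteen elimination cases of [12, §3].

## References

[1] I. Ben Gharbia and J. Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Program.*, 134:349–364, 2012.

[2] Z. X. Chan and D. Sun. Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming. *SIAM J. Optim.*, 19(1):370–396, 2008.

[3] F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[4] F. E. Curtis, Z. Han, and D. P. Robinson. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Comput. Optim. Appl.*, 60:311–341, 2015.

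[5] N. H. Josephy. Newton's method for generalized equations. Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin, 1979.

[6] M. Kojima and S. Shindo. Extension of Newton and quasi-Newton methods to systems of PC¹ equations. *J. Oper. Res. Soc. Japan*, 29:352–375, 1986.

[7] L. Kong, L. Tunçel, and N. Xiu. Equivalent conditions for Jacobian nonsingularity in linear symmetric cone programming. *J. Optim. Theory Appl.*, 148:364–389, 2011.

[8] L. Qi. Convergence analysis of some algorithms for solving nonsmooth equations. *Math. Oper. Res.*, 18(1):227–244, 1993.

[9] S. M. Robinson. Newton's method for a class of nonsmooth functions. *Set-Valued Anal.*, 2:291–305, 1994.

[10] T. Roubal. On semilocal convergence of a semismooth\* Newton method. arXiv:2611.32177, 2026.

[11] A. Stickney and L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. *Math. Oper. Res.*, 3(4):322–333, 1978.

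[12] Y. Xia. An algorithm for perturbed second-order cone programs. AdvOl-Report No. 2004/17, McMaster University, 2004.

[13] Y. Xia. A Newton's method for perturbed second-order cone programs. *Comput. Optim. Appl.*, 37:371–408, 2007.
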